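# How Pliable Can a Proposal Be? Every Finite-Dimensional Kernel Family Saturates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pliable rejection sampling uses a mixture of $N$ nonnegative kernels as its proposal, and its guarantee stops at smoothness $s=2$. We ask whether a better kernel, with free weights, centres and bandwidths, could exploit every degree of smoothness. In dimension $d\ge2$, none can. For every $q$-dimensional family of kernels, there is a polynomial target on which all mixtures of $N$ kernels have rejection rate at least of order $N^{-Cq^{1/(d-1)}}$. A family of nested Beta kernels shows that this exponent is optimal up to an absolute constant when $q\ge44^{d-1}$. For fixed $d$, reaching the rate $N^{-s/d}$ takes $\Theta(s^{d-1})$ parameters per kernel.

## 1 Introduction

Rejection sampling turns draws from a proposal $g$ into exact draws from a target $f$, provided that a multiple of $g$ lies above $f$. The gap between the two determines how many draws are wasted. Adaptive methods shrink this gap by learning the proposal, as Gilks and Wild (1992) do for log-concave targets.

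Pliable rejection sampling (PRS; Erraqabi et al., 2016) assumes only smoothness. It evaluates $f$ at $N$ points and proposes from a kernel estimate plus a uniform term. The kernel is nonnegative, so that the proposal is a mixture and is easy to sample. For Hölder smoothness $s\le2$, this proposal has rejection rate $\tilde O(N^{-s/(2s+d)})$. For $s\le1$ and targets bounded away from zero, Achddou et al. (2019) obtain the near-minimax rate $\tilde O(N^{-s/d})$ from $N$ evaluations, using histograms.

It is not obvious that nonnegative kernels limit what can be done for larger $s$. Positive *linear* smoothers saturate at order two (Korovkin, 1960). With suitably chosen weights, however, Gaussian mixtures exploit every degree of smoothness (Kruijer et al., 2010; Shen et al., 2013). These results require moment conditions on the ratios $|\partial^af|/f$, which restrict how $f$ may vanish. PRS has no such condition, and its two-dimensional test target vanishes along lines. For general targets, one can use piecewise polynomial envelopes, in the spirit of table methods (Devroye, 1986). They achieve $N^{-s/d}$, but each piece has order $s^d$ parameters.

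Other work on mixture approximation gives upper bounds for location-scale families (Nguyen et al., 2025), or lower bounds for particular models, such as Gaussian location mixtures (Ma et al., 2024) and monotone circuits (Loconte et al., 2024). Lower bounds for all models of a given dimension (Maiorov and Ratsaby, 1999) rest on counting. They do not use the signs of the weights, and they give only the exponent $s/d$. We know of no stronger bound that holds for every kernel family.

In this paper, we prove such a bound and show that it has the right order. The best exponent achievable with a $q$-dimensional family is, up to absolute constants,
$$\min\{s/d,\ q^{1/(d-1)}\}\qquad(q\ge44^{d-1}).$$
For the kernels admitted by PRS, even with a separate bandwidth matrix for each component, the exponent is $O(\log d/d)$ however smooth the target is.

The hard target is $(x_d-P(x_1,\dots,x_{d-1}))^2$ for a random polynomial $P$. Kernels cannot cancel each other, so some kernel must be small on the graph of $P$ and much larger just above it. We show that a fixed function does this with very small probability. The proof uses the classical $L^2$ smoothing of averages along lines (see Golse et al., 1988) and a selection of fibres in the style of Christ (1998). The matching construction borrows polynomial boundaries from surflets (Chandrasekaran et al., 2009) and the subdivision of semialgebraic functions from Yomdin (1987).

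## 2 Setting

Let $d\ge2$ and $D=[0,1]^d$, and write $x=(x',x_d)$. A target is a function $f\ge0$ on $D$ with positive integral, and $\pi=f\mathbf 1_D/\int_Df$ is its normalization. With the best valid rejection constant, a proposal density $g$ has *rejection rate*
$$\operatorname{rej}(f,g)=1-\operatorname*{ess\,inf}_{\{\pi>0\}}g/\pi .$$
Since $g\ge(1-\operatorname{rej}(f,g))\pi$, we have
$$H^2(\pi,g):=\int(\sqrt\pi-\sqrt g)^2\le\|\pi-g\|_1\le2\operatorname{rej}(f,g).\tag{1}$$

A *kernel* is a probability density on $\mathbb R^d$. An *$N$-mixture* from a family $\mathcal K$ is a convex combination of at most $N$ of its kernels. We study the following question.

> How fast can the rejection rate of $N$-mixtures decrease, if we may design the kernel family but must limit its dimension?

Unless they are called absolute, the constants $c,C>0$ may depend on fixed quantities such as $d$, $s$ and polynomial degrees. They may change from line to line. We write $|E|$ for the Lebesgue measure of $E$.

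### 2.1 Assumption on the target density

Let $s>0$ and $r=\lceil s\rceil-1$.

**Assumption 1.** The target belongs to $C^s(D)$. That is, its derivatives up to order $r$ are bounded, and those of order $r$ are $(s-r)$-Hölder.

We say that $\mathcal K$ *attains the exponent* $\alpha$ if, for some $C$ and all large $N$, every such target has an $N$-mixture $g$ with
$$\operatorname{rej}(f,g)\le CN^{-\alpha}\,\|f\|_{C^s}\Big/\int_Df .$$

### 2.2 Assumption on the kernel

Some restriction on $\mathcal K$ is needed, since otherwise it could contain every target. We restrict only its size.

**Assumption 2.** The family $\mathcal K$ has *dimension at most* $q$, where $q\ge1$. This means that, as $\varepsilon\to0$, the class
$$\mathcal K_\varepsilon=\{\min(tK,1):K\in\mathcal K,\ 0\le t\le1/\varepsilon\}$$
can be covered by $\varepsilon^{-q-o(1)}$ balls of radius $\varepsilon$ in $L^1(D)$.

The assumption is preserved by finite unions and by adding the uniform density on $D$.

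**Lemma 1** (proved in Appendix A.1).

(i) *If $g_\theta(x)\ge0$ is a semialgebraic function of $(\theta,x)\in\mathbb R^p\times\mathbb R^d$, the kernels $g_\theta/\int g_\theta$ form a family of dimension at most $p+1$.*

(ii) *Let $K$ be a bounded $\kappa$-Hölder density, $0<\kappa\le1$, with finite second moment. Its affine images $|\det A|\,K(Ax+z)$ form a family of dimension at most $(d^2+d+1)(2d+4)/\kappa$.*

Part (ii) covers every kernel allowed by Assumption 2 of Erraqabi et al. (2016).

## 3 Algorithm and results

We begin with the inequality behind the lower bound. We then describe a kernel family that is optimal in order, and state the two matching bounds.

### 3.1 Uniform bounds along a random surface

Fix integers $1\le m\le d-1$ and $k\ge m$, and set
$$J=\binom{k+m}{m},\qquad B=\Big\lfloor\frac{d-1}{m}\Big\rfloor,\qquad\gamma=\frac m{20k}.$$
Group the first $Bm$ coordinates into blocks $x^{(1)},\dots,x^{(B)}\in[0,1]^m$. Let $P_1,\dots,P_B$ be polynomials of degree at most $2k+1$ in $m$ variables, with all coefficients independent and uniform on $[0,c_0]$. We take $c_0$ so small that $0\le P_i\le1/(2B)$ and $0\le\partial_1P_i\le1$ on $[0,1]^m$. Define
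$$P(x')=\sum_{i=1}^BP_i(x^{(i)}),\qquad f_P(x)=(x_d-P(x'))^2 .$$

For $0<\delta<1/2$, let $\phi(y)=e^{-|y|/\delta}/(2\delta)$ and $h=\sqrt{72B}\,\delta$. The functional
$$W_y(u)=\int_Du(x)\,\phi(x_d-P(x')-y)\,dx$$
averages $u$ at height about $y$ above the graph of $P$.

**Theorem 1** (proved in Appendix A.2). *For every measurable $u:D\to[0,1]$, with probability at least $1-C\delta^{J/21-B\gamma}$,*
$$W_h(u)\le B\,W_0(u)+2\delta^{B\gamma}.$$
*The constant $C$ depends only on $d$, $m$ and $k$.*

### 3.2 Rejection sampling with nested Beta kernels

Fix an integer $\beta\ge1$ and put $L=(\beta+2)(d-1)$. We define functions $g_\theta$ one variable at a time. Each parameter carries a *grade* in $\{0,\dots,L-1\}$. At every level, the function is zero if its endpoints satisfy $a\ge b$.

- **Level 1.** Fix a *type* $(j_0,j_1)\in\mathbb N^2$ with $j_0+j_1\le r$. For $\theta=(a,b,\lambda)$, all of grade $0$, set
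$$g_\theta(x_1)=\lambda_+\,t^{j_0}(1-t)^{j_1}\,\mathbf 1_{[a,b]}(x_1),\qquad t=\frac{x_1-a}{b-a}.$$

- **Level $i+1$.** A parameter $\Theta$ consists of two new endpoints $a,b$, of grade $0$, and the coefficients of a polynomial curve $\theta(t)$ of level-$i$ parameters. A coordinate of grade $w$ is a polynomial of degree less than $L-w$, and its coefficient of $t^j$ has grade $w+j$. Set
$$g_\Theta(x_1,\dots,x_{i+1})=g_{\theta(t)}(x_1,\dots,x_i)\,\mathbf 1_{[a,b]}(x_{i+1}),\qquad t=\frac{x_{i+1}-a}{b-a}.$$

To obtain envelopes, we use the *padded* functions
$$g_\theta^\rho=\sup\{g_{\theta'}:\|\theta'-\theta\|_\infty\le\rho\},\qquad\rho\ge0 .$$
The family $\mathcal B_{\beta,s}$ consists of the normalized translates and dilates of the padded functions of level $d$.

The number of parameters at level $d$ is
$$3\binom{L+d-2}{d-1}+2\sum_{j=0}^{d-2}\binom{L-1+j}{j}\le3\binom{L+d-1}{d-1}\le3(11\beta)^{d-1}.$$
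Padding, translation and dilation add $d+2$ more. All the functions are semialgebraic and there are finitely many types. By Lemma 1(i), $\mathcal B_{\beta,s}$ has dimension at most $(44\beta)^{d-1}$.

> **Algorithm 1.** *Parameters:* $s$, $\beta$ and a mesh $\ell$ with $1/\ell\in\mathbb N$. The target is scaled so that $\|f\|_{C^s}\le1$.
>
> 1. **Initial sampling.** Divide $D$ into cubes $Q$ of side $\ell$. Evaluate $f$ at $\binom{r+d}{d}$ interpolation nodes in each cube.
> 2. **Estimation.** On each $Q$, add $C\ell^s$ to the interpolant of degree $r$, obtaining a polynomial $p_Q\ge f$. Dominate $p_Q\mathbf 1_Q$ by a sum of padded functions, as in Appendix B. Let $G$ be the total.
> 3. **Generating the samples.** Run rejection sampling with envelope $G$.

### 3.3 Analysis

Our main result is the following lower bound. It holds even if the proposal is chosen with full knowledge of the target.

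**Theorem 2.** *Let $\mathcal K$ have dimension at most $q$. Let $1\le m\le d-1$ and $k\ge m$ satisfy*
$$\binom{k+m}m\ge23d(q+1).$$
*Then, for almost every $P$, there is $c>0$ such that for all $N\ge1$ and all $N$-mixtures $g$ from $\mathcal K$,*
$$\operatorname{rej}(f_P,g)\ge\tfrac12H^2(\pi,g)\ge c\,N^{-60k/(Bm)}\ge c\,N^{-120k/d}.$$

*Proof.* For $\delta=2^{-i}$, put $\varepsilon=\delta^{2+B\gamma}$ and take a minimal $\varepsilon$-net of $\mathcal K_\varepsilon$ consisting of $[0,1]$-valued functions. The inequality of Theorem 1 fails for some element of the net with probability at most
$$C\delta^{J/21-B\gamma-(2+B\gamma)q-o(1)}.$$
Since $B\gamma\le d/20$ and $J/21>(q+1)(2+d/20)$, these probabilities are summable. Moreover, $|W_y(u)-W_y(u')|\le\|u-u'\|_1/(2\delta)$. By the Borel–Cantelli lemma, almost every $P$ therefore satisfies, for all small dyadic $\delta$,
$$W_h(u)\le B\,W_0(u)+3\delta^{B\gamma}\qquad\text{for all }u\in\mathcal K_\varepsilon.\tag{2}$$

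Fix such a $P$, write $f=f_P$, and let $g=\sum_jw_jK_j$ be an $N$-mixture. Put $Z=\int_Df\le1$ and $G=Zg$. The functions $u_j=\min(Zw_jK_j/h^2,1)$ belong to $\mathcal K_\varepsilon$. Because the summands of $G$ are nonnegative,
$$\min(G,h^2)\le h^2\sum_ju_j\le G .$$
Summing (2) over $j$ gives
$$W_h(\min(G,h^2))\le B\,W_0(G)+3Nh^2\delta^{B\gamma}.\tag{3}$$

Let $e=(\sqrt G-\sqrt f)^2$ and $H^2=H^2(\pi,g)$. Then $\int_De\le H^2$ and $f/2-e\le G\le2f+2e$. Since $\int y^2\phi(y)\,dy=2\delta^2$,
$$W_0(G)\le4\delta^2+H^2/\delta .$$
On the part of $D$ where $x_d\ge P(x')+h$, we have $\min(G,h^2)\ge h^2/2-e$. For small $\delta$, this part has $W_h$-mass at least $1/3$, because $0\le P\le1/2$. Hence
$$W_h(\min(G,h^2))\ge h^2/6-H^2/(2\delta).$$
Substituting these bounds and $h^2=72B\delta^2$ in (3), and dividing by $B$, we get
$$12\delta^2\le4\delta^2+2H^2/\delta+216\,\delta^2N\delta^{B\gamma}.$$

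Thus $H^2\ge2\delta^3$ whenever $N\delta^{B\gamma}\le1/54$. Taking the largest such dyadic $\delta$ gives $H^2\ge cN^{-3/(B\gamma)}$ for large $N$. Small $N$ follow because the classes of $N$-mixtures increase with $N$. Finally, $3/(B\gamma)=60k/(Bm)$ and $Bm\ge\max(m,d-m)\ge d/2$. Together with (1), this proves the theorem. ∎

In the other direction, Algorithm 1 has the following guarantee.

**Theorem 3** (proved in Appendix B). *The family $\mathcal B_{\beta,s}$ attains the exponent $(d/s+1/\beta)^{-1}$. If $\beta>s$, it attains $s/d$. In both cases, Algorithm 1 finds the $N$-mixture from at most $N$ evaluations of $f$, and its envelope is always valid.*

Let $\alpha^*(s,q,d)$ be the supremum of the exponents attained by families of dimension at most $q$.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$, $s>0$ and $q\ge44^{d-1}$,*
$$c\min\Big\{\frac sd,\ q^{1/(d-1)}\Big\}\le\alpha^*(s,q,d)\le\min\Big\{\frac sd,\ Cq^{1/(d-1)}\Big\}.$$
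*The second inequality holds for all $q\ge1$. Attaining the exponent $s/d$ requires $q\ge(cs/d)^{d-1}$, and $q=(44(s+1))^{d-1}$ suffices.*

*Proof.* The first inequality is Theorem 3 with $\beta=\lfloor q^{1/(d-1)}/44\rfloor$.

For the second, apply Theorem 2 with $m=d-1$ and $k=m\lfloor(23d(q+1))^{1/m}\rfloor$. Its condition holds because $\binom{k+m}m\ge(1+k/m)^m$. The target $f_P$ belongs to every $C^s(D)$, so $\alpha^*\le60k/m\le Cq^{1/(d-1)}$.

The bound $\alpha^*\le s/d$ is the usual counting argument. Suppose that $\mathcal K$ attains $\alpha$, and consider the targets $f=\frac12+\frac14f_0$ with $\|f_0\|_{C^s}\le1$. By (1), each is within $CN^{-\alpha}$ in $L^1(D)$ of a sum $\sum_{j\le N}t_jK_j$ with $0\le t_j\le1$. Replacing each summand by $\min(t_jK_j,1)$ does not increase the error, since $f\le1$. Assumption 2 with $\varepsilon=N^{-1-\alpha}$ then covers these targets by $e^{CN\log N}$ balls of radius $CN^{-\alpha}$. The $L^1$ metric entropy of the unit ball of $C^s(D)$ at radius $\eta$ has order $\eta^{-d/s}$ (Clements, 1963), so $\alpha\le s/d$.

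The last claim follows from the second inequality and from Theorem 3 with $\beta=\lfloor s\rfloor+1$. ∎

### 3.4 Discussion

**The source of the obstruction.** It needs zeros of the target, nonnegative weights, and $d\ge2$. Tensor products of Beta densities on cubes have $d+1$ continuous parameters and span all polynomials on each cube. With signed weights they therefore give error $O(N^{-s/d})$. The weights are nonnegative for large $N$ if $\min f>0$, since each $p_Q$ is then nearly constant. When $d=1$, Beta densities on intervals suffice for every target, by the first step in the proof of Lemma 5.

**Rejected samples.** Suppose an adaptive sampler makes $n$ draws, each with a valid envelope proportional to an $n$-mixture from $\mathcal K$. On $f_P$ it rejects at least $cn^{1-120k/d}$ draws in expectation, however it updates the proposal. This is a limit on mixture proposals and not on information: a polynomial is determined by finitely many evaluations.

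**Other losses.** Since $H^2\le\mathrm{KL}\le\chi^2$, Theorem 2 also bounds the Kullback–Leibler error of mixture approximations and the variance of importance weights.

**What is not settled.** The constants in the exponents are large, and we do not determine the exact exponent of any particular family. For $q<44^{d-1}$ we prove no matching construction. Algorithm 1 is designed to show sharpness, and we make no claim about its practical speed.

### 3.5 High-dimensional cases

The rate $N^{-s/d}$ suggests that smoothness of order $d$ removes the dimension from the exponent. For mixtures, this requires exponentially many parameters per kernel.

**Corollary 2.** *Let $\mathcal K$ have dimension at most $q$, and suppose that $l=\lceil\log_2(23d(q+1))\rceil\le d-1$. Then there is a polynomial target of degree at most $4l+2$ on which every $N$-mixture has rejection rate at least $cN^{-120l/d}$.*

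*Proof.* Take $m=k=l$ in Theorem 2, and use $\binom{2l}l\ge2^l$. ∎

By Lemma 1(ii), each fixed univariate kernel allowed in PRS has exponent $O(\log d/d)$ as $d$ grows, even with arbitrary bandwidth matrices. More generally, the rate $O(1/N)$ on every polynomial target requires $q+1\ge2^{d/120}/(46d)$. Theorem 3 with $\beta=2$ and $s=2d$ shows that $q=88^{d-1}$ suffices.

## 4 Conclusion

The restriction of PRS to bounded smoothness can be moved by changing the kernel, but for $d\ge2$ it cannot be removed. A nonnegative mixture must follow the zero set of its target with individual kernels. In fixed dimension, doing so at the rate $N^{-s/d}$ takes $\Theta(s^{d-1})$ parameters per kernel. This is the order of the number of coefficients of a degree-$s$ polynomial in $d-1$ variables. The sharp constants remain open.

## A Proofs for the lower bound

### A.1 Proof of Lemma 1

(i) We follow the argument of Dudley (1978). Take $M\ge2$ functions $\min(tg_\theta,1)$ that are pairwise $\varepsilon$-apart in $L^1(D)$. With positive probability, $n=\lceil2\varepsilon^{-1}\log M\rceil$ uniform points of $D\times(0,1)$ distinguish all their subgraphs.

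The condition $y<tg_\theta(x)$ is a fixed Boolean combination of polynomial inequalities. A collection of $O(n)$ polynomials of bounded degree in the $p+1$ variables $(t,\theta)$ has $O(n^{p+1})$ sign patterns (Pollack and Roy, 1993). Hence $M\le C(\varepsilon^{-1}\log M)^{p+1}$, which gives $M\le\varepsilon^{-p-1-o(1)}$.

(ii) Let $t\le1/\varepsilon$. By Chebyshev's inequality, with $R=C/\varepsilon$,
$$\int_D\min\big(t|\det A|K(Ax+z),1\big)\,dx\le\big|\{x\in D:\|Ax+z\|\le R\}\big|+\varepsilon/2 .$$
The set on the right lies in a slab of width $2R/\|A\|$. It is empty if $\|z\|>R+\sqrt d\,\|A\|$. So the function is within $\varepsilon$ of zero unless $\|A\|,\|z\|\le C\varepsilon^{-2}$.

In that range, changing $(t,A,z)$ by $\eta\le1$ changes the function on $D$ by at most $C\varepsilon^{-2d-1}\eta^\kappa$. A grid of mesh $c\,\varepsilon^{(2d+2)/\kappa}$ in these $d^2+d+1$ parameters gives the required cover. ∎

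### A.2 Proof of Theorem 1

In the next two lemmas, $F$ is a random polynomial on $[0,1]^m$ with the law of $P_1$.

**Lemma 2.** *Let $S\subset[0,1]^m\times\mathbb R^2$ be a Borel set whose section over each $x$ has area at most $\tau$. Let $E_F=\{x:(x,F(x),\partial_1F(x))\in S\}$. Then, for $0<\mu\le1$,*
$$\mathbb P(|E_F|\ge\mu)\le C\big(\tau\mu^{-1-4k/m}\big)^J .$$

*Proof.* **Step 1: interpolation points.** Let $\mathcal A=\{a\in\mathbb N^m:a_1+\dots+a_m\le k\}$. This set has $J$ elements, and $\sum_{a\in\mathcal A}a_i=Jk/(m+1)$ for each $i$.

An *array* $\zeta$ assigns a number $\zeta(a_i,\dots,a_m)\in[0,1]$ to each nonempty suffix of an element of $\mathcal A$. It defines points $x^a$ and polynomials $\omega_a$ by
$$x^a_i=\zeta(a_i,\dots,a_m),\qquad\omega_a(x)=\prod_{i=1}^m\ \prod_{0\le j<a_i}\big(x_i-\zeta(j,a_{i+1},\dots,a_m)\big).$$
Put $V(\zeta)=\prod_a|\omega_a(x^a)|$. Write $a'\prec a$ if $a'_i<a_i$ at the last index where they differ. Then $\omega_a(x^{a'})=0$ for $a'\prec a$.

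Consider the linear map $F\mapsto(F(x^a),\partial_1F(x^a))_{a\in\mathcal A}\in\mathbb R^{2J}$. The $2J$ polynomials $\omega_a^2$ and $(x_1-x_1^a)\omega_a^2$ have degree at most $2k+1$ and bounded coefficients. Their images form a block triangular matrix with determinant $V(\zeta)^4$.

By the Cauchy–Binet formula, the matrix of the map in the monomial basis has a $2J\times2J$ minor of modulus at least $cV(\zeta)^4$. Condition on the coefficients of $F$ outside this minor. If $V(\zeta)>0$, the image of $F$ then has density at most $CV(\zeta)^{-4}$, so
$$\mathbb P(x^a\in E_F\text{ for all }a)\le C\tau^JV(\zeta)^{-4}.\tag{4}$$

**Step 2: large sets contain many good arrays.** Let $E\subset[0,1]^m$ have measure at least $\mu$, and put $\nu=\mu/\log^m(2/\mu)$. Starting from $E_1=E$, we define sets $E_i$ in the coordinates $(x_i,\dots,x_m)$.

Let $\lambda_i(x_{i+1},\dots,x_m)$ be the length of the fibre of $E_i$ in the direction $x_i$. Then
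$$|E_i|=\int_0^1|\{\lambda_i\ge t\}|\,dt\le\frac{|E_i|}2+\log\frac2{|E_i|}\cdot\sup_{0<t\le1}t\,|\{\lambda_i\ge t\}| .$$
So there is $r_i\in(0,1]$ such that $E_{i+1}=\{\lambda_i\ge r_i\}$ satisfies
$$r_i|E_{i+1}|\ge\frac{|E_i|}{3\log(2/|E_i|)}.$$
Here $E_{m+1}$ is a single point, of measure one. By induction, each logarithm is at most $C\log(2/\mu)$. Hence $\prod_ir_i\ge c\nu$.

Now choose the entries of an array, shorter suffixes first, and in increasing order of $a_i$. Require $\zeta(a_i,\dots,a_m)$ to lie in the fibre of $E_i$ over $(x^a_{i+1},\dots,x^a_m)\in E_{i+1}$. Require it also to be at distance at least $r_i/(4k)$ from $\zeta(j,a_{i+1},\dots,a_m)$ for all $j<a_i$. The admissible values have measure at least $r_i/2$.

There are at most $J$ suffixes of each length, so the resulting arrays have measure at least $c\nu^J$. Each has all its points $x^a$ in $E$, and
$$V(\zeta)\ge c\prod_ir_i^{Jk/(m+1)}\ge c\nu^{Jk/(m+1)}.\tag{5}$$

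**Step 3: integration.** Integrate (4) over all arrays for which $V(\zeta)$ is at least the right side of (5). By Fubini's theorem and Step 2,
$$c\nu^J\,\mathbb P(|E_F|\ge\mu)\le C\tau^J\nu^{-4Jk/(m+1)}.$$
Replacing $m+1$ by $m$ absorbs the logarithms. ∎

**Lemma 3.** *Let $v:[0,1]^m\times\mathbb R\to[0,1]$ be Borel and $(1/\delta)$-Lipschitz in its last variable. With probability at least $1-C\delta^{J/21}$,*
$$\int v(x,F(x)+h)\,dx\le\int v(x,F(x))\,dx+\delta^\gamma .$$

*Proof.* We may assume that $\delta$ is small. Let $\xi(x,z)=v(x,z+h)-v(x,z)$, extended by zero for $x\notin[0,1]^m$. Then $|\xi|\le1$, the function $\xi$ is $(2/\delta)$-Lipschitz in $z$, and
$$\Big|\int_I\xi(x,z)\,dz\Big|\le h\qquad\text{for every bounded interval }I.\tag{6}$$
With $\sigma=\delta^{3/5}$, define the average along a segment of slope $p$,
$$R(x,z,p)=\frac1\sigma\int_0^\sigma\xi(x+te_1,z+pt)\,dt .$$
Translating $x$ by $te_1$ and replacing $F$ by its tangent line gives
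$$\Big|\int_{[0,1]^m}\xi(x,F(x))\,dx-\int_{[0,1]^m}R(x,F(x),\partial_1F(x))\,dx\Big|\le\sigma+\frac{C\sigma^2}\delta\le\frac{\delta^\gamma}3,\tag{7}$$
since $\gamma\le1/20$.

Fix $x$ and $t\ne t'$, and consider
$$\iint_{[0,1]^2}\xi(x+te_1,z+pt)\,\xi(x+t'e_1,z+pt')\,dz\,dp .$$
Replace the variable $z$ by $z+pt$. For each value of the new variable, $p$ ranges over an interval and appears only in the second factor. By (6), the double integral has modulus at most $C\min(1,\delta/|t-t'|)$. Averaging over $t$ and $t'$ yields
$$\iint_{[0,1]^2}R(x,z,p)^2\,dz\,dp\le C\delta^{2/5}\log(1/\delta).$$
So the sections of $S=\{(x,z,p)\in[0,1]^{m+2}:|R|\ge\delta^\gamma/3\}$ have area at most $\tau=C\delta^{2/5-2\gamma}\log(1/\delta)$.

If the claimed inequality fails, then (7) and $|R|\le1$ imply $|E_F|\ge\delta^\gamma/3$. By Lemma 2, this has probability at most
$$C\big(\delta^{2/5-\gamma(3+4k/m)}\log(1/\delta)\big)^J .$$
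Since $k\ge m$, we have $\gamma(3+4k/m)\le7/20$, and the bound is at most $C\delta^{J/21}$. ∎

We now apply Lemma 3 to one block at a time, lowering a truncation level by the factor $\delta^\gamma$ at each block. We may assume that $u$ is Borel.

Let $U_B(x^{(1)},\dots,x^{(B)},z)\in[0,1]$ be the integral of $u(x)\phi(x_d-z)$ over all coordinates outside the blocks. For $i=B,\dots,1$, put
$$U_{i-1}(x^{(<i)},z)=\int U_i\big(x^{(\le i)},z+P_i(x^{(i)})\big)\,dx^{(i)} .$$
Then $U_0(y)=W_y(u)$, and $U_i$ depends only on $P_{i+1},\dots,P_B$. Each $U_i$ inherits from $\phi$ the property $U_i(\cdot,z')\le e^{|z-z'|/\delta}U_i(\cdot,z)$. Consequently $\min(U_i/T,1)$ is $(1/\delta)$-Lipschitz in $z$ for every $T>0$.

Set $T_i=\delta^{(B-i)\gamma}$ and $z_i=\sum_{j\le i}P_j(x^{(j)})$. Fix $x^{(<i)}$ and all $P_j$ with $j\ne i$, and apply Lemma 3 to $P_i$ and
$$v(x,z)=\min\big(U_i(x^{(<i)},x,z_{i-1}+z)/T_i,\ 1\big).$$
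Let $\chi_i(x^{(<i)})$ be the indicator that its conclusion fails. Suppressing the block variables, we have in all cases
$$\int\min\big(U_i(z_i+h),T_i\big)\,dx^{(i)}\le U_{i-1}(z_{i-1})+T_{i-1}+\chi_i .$$
Since $U=\min(U,T)+(U-T)_+$, it follows that
$$\big(U_{i-1}(z_{i-1}+h)-T_{i-1}\big)_+\le\int\big(U_i(z_i+h)-T_i\big)_+\,dx^{(i)}+U_{i-1}(z_{i-1})+\chi_i .$$
Integrate over $x^{(<i)}$ and sum over $i$. The positive parts telescope, and the last one vanishes because $U_B\le1=T_B$. Each $U_{i-1}(z_{i-1})$ integrates to $W_0(u)$. Therefore
$$W_h(u)\le\delta^{B\gamma}+B\,W_0(u)+\sum_i\int\chi_i .$$
The last sum has expectation at most $C\delta^{J/21}$. By Markov's inequality, it exceeds $\delta^{B\gamma}$ with probability at most $C\delta^{J/21-B\gamma}$. ∎

## B Proofs for the upper bound

### B.1 Envelopes for one polynomial

**Lemma 4.** *At every level, if $\|\theta\|_\infty\le R$ and $0\le\rho\le1$, then*
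$$\int\Big(\sup_{\|\theta'-\theta\|_\infty\le\rho}g_{\theta'}-\inf_{\|\theta'-\theta\|_\infty\le\rho}g_{\theta'}\Big)\le C_R\,\rho .$$

*Proof.* We use induction on the level. All the functions involved are uniformly bounded and supported in a fixed box. Let $x$ be the last variable and $a,b$ its endpoints. If $b-a\le C_1\rho$, the functions vanish unless $x$ lies in an interval of length $O(\rho)$, and the claim follows.

Otherwise, the values of $x$ within $\rho$ of $a$ or $b$ contribute $O(\rho)$, and those outside $[a-\rho,b+\rho]$ contribute nothing. For $x\in(a+\rho,b-\rho)$ and $C_1\ge4$, the variable $t$ moves by at most $2\rho/(b-a)$. Hence the value of the function at level 1, or the inner parameter $\theta(t)$ at higher levels, moves by at most $C_2\rho/(b-a)$.

Take $C_1\ge C_2$. By the induction hypothesis, the oscillation integrated over the inner variables is $O(\rho/(b-a))$. Integrating over $x$ finishes the proof. ∎

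**Lemma 5.** *Let $p$ be a polynomial of degree at most $r$ with $0\le p\le1$ on $D$, and let $0<\varepsilon\le1$. There is a sum $G$ of at most $C\varepsilon^{-1/\beta}$ padded functions of level $d$ such that $G\ge p\mathbf 1_D$ and $\int G\le\int_Dp+\varepsilon$.*

*Proof.* Call a function *tame* if its graph is semialgebraic, with the number and degrees of the defining polynomials bounded in terms of $d,r,L$. We use three standard facts (Bochnak et al., 1998):

- A function defined from tame functions by a first-order formula of bounded length, with arbitrary real constants, is tame.
- A semialgebraic function of one variable is smooth outside a finite set.
- A finite semialgebraic set has cardinality bounded in terms of the number and degrees of its defining polynomials.

Let $\eta>0$ be small and $n=\eta^{-1}\log(1/\eta)$. We prove the following for $i=1,\dots,d$.

> There are $\rho_i\le C\eta^L$ and at most $Cn^{i-1}$ tame maps $\theta_l$ from $[0,1]^{d-i}$ to the level-$i$ parameters, each of a fixed type, whose coordinates of grade $w$ are $O(\eta^w)$. For every $y\in[0,1]^{d-i}$, the sum $\sum_lg^{\rho_i}_{\theta_l(y)}$ dominates $p(\cdot,y)$ on $[0,1]^i$, and its integral is at most $\int_{[0,1]^i}p(\cdot,y)+Cn^{i-1}\eta^L$.

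Where the number of intervals below depends on $y$, unused maps are set to zero.

**Level 1.** Cut $[0,1]$ at the real parts of the complex roots of $p(\cdot,y)$, making no cut if this polynomial is zero. On a resulting interval $[a,b]$, the polynomial is a nonnegative constant times factors $|x-z|$ and $|x-z|^2+v^2$, with real $z\notin(a,b)$ and real $v$. There,
$$|x-z|=(1-t)|a-z|+t|b-z|,\qquad1=(1-t)+t .$$
Hence $p(\cdot,y)=\sum_{j=0}^r\lambda_jt^j(1-t)^{r-j}$ with all $\lambda_j\ge0$. The $\lambda_j$ are bounded because $p\le1$, and $a,b,\lambda_j$ are tame in $y$. This proves the case $i=1$, with $\rho_1=0$.

**From level $i$ to level $i+1$.** Write $y=(x,y')$ and fix $l$. For each $y'$, cut $[0,1]$ into maximal open intervals on which every coordinate $\vartheta$ of $\theta_l(\cdot,y')$ is $C^{L+1}$, with derivatives of orders $1,\dots,L+1$ each of constant sign, possibly zero. By the facts above, the cut points are bounded in number and tame in $y'$.

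On such an interval $I$, the function $|\vartheta^{(j)}|$ is monotone for $1\le j\le L$. If $x$ is at distance $\Delta$ from $\partial I$, then $|\vartheta^{(j)}|\ge|\vartheta^{(j)}(x)|$ on an interval of length $\Delta$. Taking a $j$-th finite difference there gives, for a coordinate of grade $w$,
$$|\vartheta^{(j)}(x)|\le C\eta^w\Delta^{-j}.\tag{8}$$

Remove from $\bar I$ two closed end intervals of relative length $\eta^L$. Divide the rest, at fixed relative positions in geometric progression from each end, into at most $Cn$ intervals $[a,b]$ with $b-a\le\eta\operatorname{dist}([a,b],\partial I)$.

On $[a,b]$, replace each coordinate of grade $w$ by its Taylor polynomial at $a$ of degree $L-w-1$, written in the variable $t$. By (8), the coefficient of $t^j$ is $O(\eta^{w+j})$, and the remainder is at most $\rho'=C\eta^L$. These polynomials form a curve $\tilde\theta(t)$. Together with $a$ and $b$, they define a level-$(i+1)$ parameter $\Theta$ that is tame in $y'$.

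Put $\rho_{i+1}=\rho_i+\rho'$. For $x\in[a,b]$,
$$g^{\rho_i}_{\theta_l(x,y')}\le g^{\rho_{i+1}}_{\tilde\theta(t)}\le g^{\rho_{i+1}}_\Theta(\cdot,x),$$
where the second inequality follows by varying the constant coefficients of the curve. Applying Lemma 4 at levels $i+1$ and $i$,
$$\int g_\Theta^{\rho_{i+1}}\le\int g_\Theta+C\eta^L\le\int_a^b\!\!\int g_{\theta_l(x,y')}\,dx+C\eta^L .$$

For each end interval $I'$, add the indicator of $[0,1]^i\times I'$, padded by $\rho_{i+1}$. This is a padded function of type $(0,0)$ whose parameters of positive grade are zero. It dominates $p$ on its box and has integral $O(\eta^L)$.

Doing this for all $l$ produces at most $Cn^i$ functions. Their sum dominates $p(\cdot,y')$, and each adds $O(\eta^L)$ to the excess integral. This completes the induction.

At level $d$ there are at most $Cn^{d-1}$ functions, and the excess integral is at most
$$Cn^{d-1}\eta^L=C\eta^{(\beta+1)(d-1)}\log^{d-1}(1/\eta).$$
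Choosing $\eta^{d-1}=c\,\varepsilon^{1/(\beta+1/2)}$ proves the lemma. ∎

### B.2 Proof of Theorem 3

Let $\|f\|_{C^s}\le1$. By Taylor's theorem, the constant in Algorithm 1 can be chosen so that $f+\ell^s\le p_Q\le f+C\ell^s$ on $Q$. If $s>1$, we also have $\|\nabla(p_Q-f)\|\le C\ell^{s-1}$ on $Q$.

Write $\max_Qp_Q=u_Q\ell^s$, so that $1\le u_Q\le C\ell^{-s}$. Rescale $Q$ to the unit cube and apply Lemma 5 with $\varepsilon=1/u_Q$. This dominates $p_Q\mathbf 1_Q$ by at most $Cu_Q^{1/\beta}$ functions, with excess integral at most $\ell^{s+d}$. The total $G$ satisfies $G\ge f\mathbf 1_D$ and $\int G\le\int_Df+C\ell^s$. Therefore
$$\operatorname{rej}\Big(f,\ G\Big/\int G\Big)\le C\ell^s\Big/\int_Df .\tag{9}$$
We used $O(\ell^{-d})$ evaluations and $O(\ell^{-d-s/\beta})$ kernels, which proves the first claim.

Now let $\beta>s$. By (9), it suffices to reduce the number of kernels to $O(\ell^{-d})$.

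Call $Q$ *flat* if $\ell\max_Q\|\nabla p_Q\|\le\eta_0\max_Qp_Q$, for a small constant $\eta_0$. After rescaling and division by its maximum, $p_Q$ is then close to the constant $1$. It can thus be written as
$$\sum_{j=0}^r\lambda_j(x_2,\dots,x_d)\,x_1^j(1-x_1)^{r-j},$$
where each $\lambda_j$ is a polynomial of degree at most $r<L$ that is close to $\binom rj$, hence positive. On a flat cube we use these $r+1$ functions, without padding. If $s\le1$, every cube is flat and we are done.

Let $s>1$. Cubes with $u_Q$ below a large constant cost $O(1)$ kernels each. For larger dyadic $u$, we count the non-flat cubes with $u\le u_Q<2u$.

By equivalence of norms on polynomials, such a cube has an index $i$ for which $|\partial_ip_Q|\ge2cu\ell^{s-1}$ on a fixed fraction of $Q$. That part of $Q$ lies in
$$\Omega_i=\{x\in D:\ f(x)\le2u\ell^s,\ |\partial_if(x)|\ge\tau\},\qquad\tau=cu\ell^{s-1}.$$

Cut a line of $D$ parallel to $e_i$ into $C(1+\tau^{-1/(s-1)})$ intervals, on each of which $\partial_if$ is within $\tau/4$ of a Taylor polynomial $T$. In each interval, the set $\{|T|\ge\tau/2\}$ has a bounded number of components and contains all points of $\Omega_i$. On each component, $f$ is monotone with $|\partial_if|\ge\tau/4$. So $\Omega_i$ occupies length at most $8u\ell^s/\tau\le C\ell$ in that component. Since $u\le C\ell^{-s}$, we obtain
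$$|\Omega_i|\le C\ell\big(1+\tau^{-1/(s-1)}\big)\le C\big(\ell+u^{-1/(s-1)}\big)\le Cu^{-1/s}.$$

There are therefore at most $C\ell^{-d}u^{-1/s}$ such cubes. Because $\beta>s$, the total number of kernels is at most
$$C\ell^{-d}\Big(1+\sum_{j\ge0}2^{j(1/\beta-1/s)}\Big)\le C\ell^{-d}.\qquad∎$$
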